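# A Study of Permutation Barriers in Neural Collapse: Grassmannian Frame, Connectivity and the Price of One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal frame stays optimal when it is rotated and when its classes are permuted. A rotation can be carried out continuously at no cost. We ask what a permutation costs, and call the answer the *Permutation Barrier*. Every frame of coherence $1/\alpha$ can be deformed into each of its permutations without exceeding coherence $1/(\alpha-1)$. Our main theorem shows that the constant $1$ is sharp for Grassmannian frames formed by complete sets of real mutually unbiased bases. For every $c<1$ and large $d$, the only permutations reachable at coherence $1/\sqrt d+c/d$ are those induced by orthogonal maps. For the signed correlation that governs the cross-entropy loss, we determine the barrier for every class number $C\le 2d$: it is $1/d$ at $C=d+1$, $(1+o(1))/d$ at $C=2d$, and zero otherwise. For more classes it is $O(\log(C/d)/d)$.

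## 1 Introduction

In *Neural Collapse* [2], the last-layer features of each class merge with the classifier vector of that class, so the last layer is described by one vector per class. Gao et al. [1] consider the case where the class number $C$ exceeds the feature dimension $d$, and propose the *Grassmannian Frame* as the limiting structure. They single out two invariances of this structure, rotation and permutation. They also report that classifiers frozen at different permutations of one frame generalize differently.

This raises a question about classifiers that are not frozen. The rotated copies of a frame form a connected family of optimal solutions, whereas the permuted copies form a finite set. If a collapsed model has assigned its classes badly, can it change the assignment while remaining nearly optimal? Motions of this kind have been studied for a few caps on the two-dimensional sphere [8, 9]. We have not found the question posed for Grassmannian frames or for Neural Collapse.

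**First Contribution** We prove a universal upper bound on the barrier and show that it is sharp. Giving up one unit of reciprocal coherence always suffices to realize all permutations. For the regular simplex in even dimension, nothing less suffices. The same holds asymptotically for complete sets of real mutually unbiased bases, which have about $d^2/2$ vectors. This lower bound is our main result. It covers all simultaneous motions of the vectors, including those in which some vectors travel far.

**Second Contribution** We treat the signed correlation, which determines the margin of the classifier. We find the barrier for all $C\le 2d$ and bound it for all larger $C$. For the cross-polytope, the stability theorem of [11] gives a barrier of order at least $d^{-4}$. We show that its value is $(1+o(1))/d$.

## 2 Preliminary

### 2.1 Neural Collapse

In this paper, a *frame* is an ordered tuple $\boldsymbol M=(M_1,\dots,M_C)$ of unit vectors in $\mathbb R^d$. Its *signed correlation* and its *coherence* are
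$$\nu(\boldsymbol M)=\max_{i\ne j}\langle M_i,M_j\rangle,\qquad \mu(\boldsymbol M)=\max_{i\ne j}|\langle M_i,M_j\rangle| .$$

A *collapsed state* of norm $\rho$ is one in which the classifier vector and all features of class $y$ equal $\rho M_y$. Its smallest margin is $\rho^2(1-\nu)$. On $N$ samples, its summed cross-entropy loss satisfies
$$\tfrac12 e^{-\rho^2(1-\nu)}\le \mathrm{CELoss}\le NC\,e^{-\rho^2(1-\nu)} .$$
Raising $\nu$ by $B$ therefore multiplies the loss by $\exp(\rho^2B+O(\log NC))$. All our paths run through collapsed states.

### 2.2 Frame Theory

**Definition 2.1 (Optimal Frames).** For given $d$ and $C$, a minimizer of $\mu$ is a *Grassmannian frame* [4], and a minimizer of $\nu$ is an *optimal code*.

Both objectives occur in [1]. They are different problems, and we treat both. We use the following known facts.

- The regular simplex with $d+1$ vertices is a Grassmannian frame, with $\mu=1/d$ [19].
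- For $C\le d+1$, the optimal codes are the centered regular simplices. For $C\ge d+2$ one has $\nu\ge0$, with equality attainable when $C\le 2d$ [5].
- If $C>d(d+1)/2$, then $\mu\ge 1/\sqrt d$ [6].

**Definition 2.2 (Kerdock-Type Frame).** A *Kerdock-type frame* is a union of $d/2+1$ orthonormal bases of $\mathbb R^d$ in which vectors from different bases have inner product $\pm1/\sqrt d$.

These are the complete sets of real mutually unbiased bases. They exist whenever $d$ is a power of $4$ [7]. They have $C=d(d+2)/2$ vectors, so they are Grassmannian frames by the third fact.

**Definition 2.3 (Permutation Barrier).** A frame $\boldsymbol M$ is *$\nu$-permutable at level $s$* if, for every permutation $\pi$, some continuous path of frames with $\nu\le s$ leads from $\boldsymbol M$ to $(M_{\pi(k)})_k$. It is *$\mu$-permutable at level $s$* if, for every $\pi$, some path with $\mu\le s$ leads to $(\varepsilon_kM_{\pi(k)})_k$ for some signs $\varepsilon_k$. The barriers are
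$$B_\nu(\boldsymbol M)=\inf\{s:\nu\text{-permutable at }s\}-\nu(\boldsymbol M),$$
$$B_\mu(\boldsymbol M)=\inf\{s:\mu\text{-permutable at }s\}-\mu(\boldsymbol M).$$

Signs are allowed in the second case because coherence depends only on the lines spanned by the vectors.

## 3 Main Results

This section concerns coherence. Proofs are given in the Appendix.

### 3.1 Warmup: Motion Perspective

**Theorem 3.1 (One Unit Suffices).** *Let $d\ge2$. Every frame with coherence $\mu=1/\alpha$, where $\alpha>1$, is $\mu$-permutable at level $1/(\alpha-1)$. Thus*
$$B_\mu\le \frac{\mu^2}{1-\mu}.$$
*Equality holds for the regular simplex with $d+1$ vertices when $d$ is even.*

The motion is simple. All vectors but one are pressed into the hyperplane orthogonal to the remaining vector. The freed dimension then leaves room for an exchange.

### 3.2 Rigidity Perspective

The simplex is a special test case, since it has only one linear relation and its obstruction is an orientation. A frame with $d^2/2$ vectors has about $d^3/2$ degrees of freedom, and one might expect a collective motion to be much cheaper. This is not so.

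**Theorem 3.2 (Sharp Barrier).** *For every $c\in[0,1)$ there is $d_0(c)$ with the following property. Let $\boldsymbol M$ be a Kerdock-type frame in dimension $d\ge d_0(c)$. Suppose a continuous path of frames with coherence at most*
$$\frac1{\sqrt d}+\frac cd$$
*leads from $\boldsymbol M$ to $(\varepsilon_kM_{\pi(k)})_k$. Then there is an orthogonal matrix $O$ with $\varepsilon_kM_{\pi(k)}=OM_k$ for all $k$.*

**Corollary 3.3.** *Kerdock-type frames satisfy $B_\mu=(1+o(1))/d$. At level $1/(\sqrt d-1)$, all $C!$ permuted copies can be joined up to signs. At level $1/\sqrt d+c/d$, with $c<1$ fixed and $d$ large, they fall into at least $C!/(2C)^d$ classes that cannot be joined.*

**Remark 3.4.** The transition is abrupt. Within a window of width $o(1/d)$, the reachable permutations pass from a subgroup of the symmetries of the frame to the full symmetric group.

**Remark 3.5.** The path in Theorem 3.2 need not be differentiable, symmetric or tight. We do not assume that the vectors stay near their initial positions. Instead, a degree argument shows that each vector stays correlated with its original row of the Gram matrix.

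## 4 Further Exploration

### 4.1 Motivation

The cross-entropy loss sees $\nu$ rather than $\mu$. This leads to the following question.

**How much margin must a collapsed classifier give up in order to reassign its classes?**

### 4.2 Analysis for Few Classes

**Theorem 4.1 (Barrier for $C\le2d$).** *Let $d\ge3$.*

1. *If $2\le C\le d$, the optimal code has $B_\nu=0$.*
2. *If $C=d+1$, the optimal code has $B_\nu=1/d$.*
3. *If $d+2\le C\le 2d-1$, the set of all optimal codes is path connected. In particular, $B_\nu=0$.*
4. *If $C=2d$, the cross-polytope satisfies*
$$\frac{1-8d^{-1/4}}{d}\le B_\nu\le\frac1{d-1}.$$

**Remark 4.2.** The experiments of [1] use $(d,C)=(6,10)$ and $(64,100)$. Both fall under case 3. At these parameters, any two class assignments are joined by a path of codes with exactly optimal margin.

### 4.3 Analysis for Many Classes

**Theorem 4.3 (Universal Bounds).** *Let $d\ge3$ and $C\ge d+2$. Let $\boldsymbol M$ be any frame with minimal angle $\theta=\arccos\nu(\boldsymbol M)>0$. Then:*

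1. *$B_\nu\le 32\log(8C/d)/d$.*
2. *$\boldsymbol M$ is $\nu$-permutable at level $\cos\theta'$, where $\pi/\theta'=\pi/\theta+2$.*

**Corollary 4.4.** *For optimal codes with $d\ge3$ and $C\ge d+2$, the fraction $B_\nu/(1-\nu)$ of the margin that must be given up is at most $3/4$. It tends to $0$ if $(\log C)/d\to0$, and also if $(\log C)/d\to\infty$.*

### 4.4 Insight and Discussion

**One Dimension** The simplex, the cross-polytope and the Kerdock-type frames have $d+1$, $2d$ and about $d^2/2$ vectors. Their barriers are all asymptotic to $1/d$, for $\nu$ in the first two cases and for $\mu$ in the third. In each case, a motion that empties one dimension attains this value, and the lower bounds show that no motion does asymptotically better.

**Open Questions** We do not know whether the relative barrier tends to zero when $\log C$ is proportional to $d$, or whether the logarithm in Theorem 4.3 is necessary. We have not optimized $d_0(c)$, and our proof gives a very large value.

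## 5 Conclusion

We introduced the *Permutation Barrier* and bounded it for every frame in terms of its coherence. The bound is exact for even-dimensional simplices and asymptotically exact for Kerdock-type frames. For the classification margin, we determined the barrier up to $2d$ classes and bounded it beyond. These results describe which class assignments can be reached from one another. They make no claim about which assignment gradient descent selects, or about test accuracy.

# Appendix

## A Related Work

The effect of the class assignment was studied experimentally in [1] and [3]. The structure of optimal classifiers for $d+2\le C\le 2d$ is analyzed in [13]. Low-loss paths between trained networks are the subject of mode connectivity [14]. Şimşek et al. [15] show that one spare neuron connects minima that differ by a permutation of neurons. Our spare dimension plays a similar role, except that it has to be created, and the barrier is the cost of creating it.

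The closest geometric work concerns caps on $S^2$. Conway and Sloane [8] describe how twelve kissing spheres can be permuted. Kusner et al. [9] study the radius at which the configuration space becomes disconnected. They also treat four and five caps, which is the setting of cases 2 and 3 of Theorem 4.1 for $d=3$.

Jamming and local optimality are studied in [10, 12, 20]. These are statements about a small neighborhood of a given code, while the barrier measures how much optimality must be lost to leave its basin. The stability theorem of [11] controls all codes whose angle is within order $d^{-4}$ of that of the cross-polytope. Theorem 4.1 reaches the sharp scale $1/d$, but only for codes obtained from the cross-polytope by a continuous motion.

Several tools below are borrowed. The projection estimate $\mu/(1-\mu)$ appears in [11, Lemma 2.1], and moving points off a hyperplane is used for unjamming in [10]. The fourth-moment identity is the classical design property of Kerdock configurations. Appendix D uses Rankin's induction [5] and an elementary sliding puzzle of the kind classified in [18]. Appendix E uses Gluskin's application [17] of Šidák's inequality.

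## B Proof of Theorem 3.1

### B.1 Lemmas

To prove permutability, it suffices to exchange any two vectors. Such paths can be relabeled and concatenated, after sign changes in the case of $\mu$. We call the two vectors $M_1$ and $M_2$.

Given a unit vector $v$ and unit vectors $x_j\neq\pm v$, put $a_j=\langle x_j,v\rangle$. *Flattening along $v$* is the motion
$$x_j(u)=\frac{x_j-(1-\sqrt{1-u})\,a_jv}{\sqrt{1-ua_j^2}},\qquad 0\le u\le1 .$$
It ends in $v^\perp$. The inner product $\langle x_j(u),v\rangle$ moves monotonically from $a_j$ to $0$, and
$$\langle x_j(u),x_k(u)\rangle=\frac{\langle x_j,x_k\rangle-ua_ja_k}{\sqrt{(1-ua_j^2)(1-ua_k^2)}} .\tag{1}$$

**Lemma B.1.** *Suppose $\nu=\nu(\boldsymbol M)\ge0$, and a unit vector $v$ satisfies $|\langle M_j,v\rangle|\le h<1$ for all $j$. Then $B_\nu\le(1+\nu)h^2/(1-h^2)$.*

*Proof.* Flatten all vectors along $v$. By (1), the signed correlation stays at most $s=(\nu+h^2)/(1-h^2)$.

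Now move along meridians, one vector at a time. Send the first vector to $v$ and the second to $-v$. Then lower the first to the former position of the second, and the second to the former position of the first. Every inner product that changes is either nonpositive, or an inner product of two distinct flattened vectors times a number in $[0,1]$. So it is at most $s$. Finally, undo the flattening with the two labels exchanged. ∎

### B.2 Proof of the Theorem

Flatten $M_2,\dots,M_C$ along $M_1$. By (1), the coherence stays at most
$$\frac{\mu+\mu^2}{1-\mu^2}=\frac1{\alpha-1}.$$
Call the resulting vectors $M_k'\in M_1^\perp$. Rotate the first two vectors as
$$\cos\varphi\,M_1+\sin\varphi\,M_2',\qquad -\sin\varphi\,M_1+\cos\varphi\,M_2',\qquad 0\le\varphi\le\pi/2 .$$
They stay orthogonal, and their inner products with $M'_k$, $k\ge3$, have absolute value at most $|\langle M_2',M_k'\rangle|$. Undoing the flattening gives $(M_2,-M_1,M_3,\dots,M_C)$. This proves the upper bound.

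For the equality case, take a path $(x_j)$ from the simplex with coherence below $1/(d-1)$. Any $d$ of the vectors have a strictly diagonally dominant Gram matrix, so they are independent. Hence $\det(x_1,\dots,x_d)$ keeps its sign. Also $x_{d+1}=-\sum_{j\le d}y_jx_j$, with continuous nonzero coefficients that start at $1$.

Suppose the path ends at $(\varepsilon_kM_{\pi(k)})_k$ with $\pi=(1\,2)$. Then $y_j=\varepsilon_j\varepsilon_{d+1}>0$, so all signs are equal. The determinant has been multiplied by $-\varepsilon_1^d=-1$, a contradiction. ∎

## C Proof of Theorem 3.2

### C.1 Background

**Symbols** Fix $c\in[0,1)$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$, and are uniform in everything except $c$. We write $\mathbb E$ for the average over indices in $[C]$, and $\|f\|_p=(\mathbb E|f|^p)^{1/p}$. For a matrix $H$, its traceless part is $H^\circ$. Put
$$\mu=\frac1{\sqrt d},\qquad \sigma=1+c\mu,\qquad \kappa=\frac{1-c}2,\qquad q=\frac d{d+2}=1-\frac dC,\qquad \xi_k=\sqrt d\,M_k .$$

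A frame $\boldsymbol X=(x_k)$ is *admissible* if its coherence is at most $\sigma\mu$. For $j\ne k$ put
$$S_{jk}=\sqrt d\,\langle M_j,M_k\rangle\in\{0,\pm1\},\qquad g_{jk}=\sqrt d\,\langle x_j,x_k\rangle\in[-\sigma,\sigma],$$
and set $S_{jj}=g_{jj}=0$. Let $e=g-S$, so that $|e_{jk}|\le3$. Define
$$r_j=\mathbb E_k|e_{jk}|,\qquad r=\mathbb E_jr_j,\qquad a_j=\mathbb E_kS_{jk}g_{jk}.$$
Checking the cases $S_{jk}=\pm1$ and $S_{jk}=0$ gives
$$|g_{jk}-\sigma S_{jk}|\le\sigma-S_{jk}g_{jk},\qquad\text{hence}\qquad r_j\le1-a_j+2\mu.\tag{2}$$

**Proof Sketch** The number $r$ is the average error in the Gram matrix, and $a_j$ measures how well row $j$ agrees with its original. While $r\le10\mu$, a topological argument keeps every $a_j\ge\kappa$ (Lemma C.6). In turn, this forces $r\le4\mu+o(\mu)$ (Lemmas C.3 and C.4). So $r$ never reaches $10\mu$. At the end of the path the errors are integers, and the same estimates give $r=0$.

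### C.2 Lemmas

**Lemma C.1 (Moments).** *We have $\mathbb E\xi_k\xi_k^T=I$ and*
$$\mathbb E\langle\xi_k,u\rangle^4=3q|u|^4\qquad(u\in\mathbb R^d).\tag{3}$$
*Consequently, for all scalars $f_k$ and $f_{jk}$ and all vectors $z_k$:*

- *(a) $|\mathbb Ef_k\xi_k|\le3^{1/4}\|f\|_{4/3}$;*
- *(b) $\|\mathbb Ef_{jk}\xi_j\xi_k^T\|_F\le\sqrt3\,\|f\|_{4/3}$;*
- *(c) $\|(\mathbb Ef_k\xi_k\xi_k^T)^\circ\|_F\le\sqrt2\,\|f\|_2$;*
- *(d) $|\mathbb Ef_k\xi_k|\le\|f\|_2$ and $\|\mathbb Ez_k\xi_k^T\|_F^2\le\mathbb E|z_k|^2$.*

*Proof.* The first identity holds for any union of orthonormal bases. Let $T=\mathbb EM_k^{\otimes4}$, and let $T_0$ be the same tensor for the uniform measure on the sphere. Then $\langle T,T_0\rangle=\langle T_0,T_0\rangle=3/(d(d+2))$. Also
$$\langle T,T\rangle=\frac1C\Big(1+\frac{C-d}{d^2}\Big)=\frac3{d(d+2)} .$$
So $T=T_0$, which is (3).

Polarization gives $\mathbb E(\xi_k^TH\xi_k)^2=q\big((\operatorname{tr}H)^2+2\|H\|_F^2\big)$ for symmetric $H$. For arbitrary $H$ it follows that
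$$\mathbb E(\xi_j^TH\xi_k)^4\le3\,\mathbb E(\xi_j^THH^T\xi_j)^2\le9\|H\|_F^4 .$$
Now (a), (b) and (c) follow by pairing with a unit vector or matrix and applying Hölder's inequality. Part (d) is Bessel's inequality. ∎

**Lemma C.2 (Test Functions).** *For $i\in[C]$ and $w\perp M_i$ with $|w|\le1$, put*
$$f^{i,w}_k=\frac{S_{ik}\,(1+S_{ik}\langle\xi_k,w\rangle)^2}{q\,(1+|w|^2)},\qquad \hat w=\frac{2w}{1+|w|^2}.$$
*Then $\|f^{i,w}\|_1=1$, $\|f^{i,w}\|_2\le5$, and $\mathbb E_kf^{i,w}_k\xi_k=M_i+\hat w$.*

*Proof.* Write $\zeta_k=\langle\xi_k,w\rangle$. We have $S_{ik}=\langle\xi_k,M_i\rangle$ for $k\ne i$, and $\zeta_i=0$. Also $|S_{ik}|$ is the indicator of the $d/2$ bases that do not contain $M_i$. Therefore
$$\mathbb E|S_{ik}|=q,\qquad \mathbb ES_{ik}\xi_k=qM_i,\qquad \mathbb E|S_{ik}|\zeta_k\xi_k=qw,\qquad \mathbb ES_{ik}\zeta_k^2\xi_k=q|w|^2M_i,$$
where the last identity comes from polarizing (3). Expanding the square gives the first and third claims. For the second, (3) gives
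$$\|f^{i,w}\|_2\le\frac{(1+3^{1/4}|w|)^2}{q(1+|w|^2)}\le\frac{1+\sqrt3}{q}\le5 .\qquad∎$$

We next align an admissible frame with $\boldsymbol M$. Let $A=\sqrt d\,\mathbb Ex_k\xi_k^T$. Write $A=PR$, with $P=(AA^T)^{1/2}$ and $R$ orthogonal. Define
$$Y_j=R^Tx_j-M_j,\qquad m=\mathbb E|Y_j|^2,\qquad \delta_j=|(I-P)x_j|,\qquad \Delta=\mathbb E\delta_j^2 .$$
The numbers $\delta_j$ depend continuously on $\boldsymbol X$ and do not change when $\boldsymbol X$ is rotated. We will not need $R$ to be continuous.

**Lemma C.3 (Alignment).** *Let $\boldsymbol X$ be admissible, and put $\tau=\sqrt d\,\|(\mathbb Ex_jx_j^T)^\circ\|_F$. Then $\tau\le2\sqrt\mu$, and:*

- *(a) $|Y_j|\le\delta_j+\sqrt3\,r_j^{3/4}$;*
- *(b) $\Delta\le6r^{3/2}+\sqrt6\,\tau r^{3/4}$, so $\Delta=O(\mu^{5/4})$ if $r\le10\mu$;*
- *(c) $\mathbb Ea_j\ge q-m$, and $r\le m+3\mu$.*

*Proof.* We have $\tau^2=d\,\mathbb E\langle x_j,x_k\rangle^2-1\le\sigma^2-1+d/C\le4\mu$.

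(a) Separating the diagonal term gives
$$A^Tx_j=\mathbb E_kg_{jk}\xi_k+(1-q)M_j=M_j+U_j,\qquad U_j:=\mathbb E_ke_{jk}\xi_k.\tag{4}$$
By Lemma C.1(a) and $|e_{jk}|\le3$, we have $|U_j|\le\sqrt3\,r_j^{3/4}$. Since $Y_j=R^T(I-P)x_j+U_j$, part (a) follows.

(b) By (4), $A^TA-I=\sqrt d\,\mathbb Ee_{jk}\xi_k\xi_j^T$. Lemma C.1(b) gives $\|P^2-I\|_F^2\le6dr^{3/2}$. For $\lambda\ge0$, both $|\lambda-1|$ and $(\lambda-1)^2$ are at most $|\lambda^2-1|$. So both $\|I-P\|_F$ and $\|(I-P)^2\|_F$ are at most $\|P^2-I\|_F$. Now use
$$\Delta=\operatorname{tr}\big((I-P)^2\,\mathbb Ex_jx_j^T\big)\le\frac{\|I-P\|_F^2}{d}+\frac{\tau\,\|(I-P)^2\|_F}{\sqrt d}.$$

(c) We have $m=2-2\operatorname{tr}(R^TA)/d$. So $\|A-R\|_F^2\ge0$ gives $\|A\|_F^2/d\ge1-m$. Direct expansion gives $\|A\|_F^2/d=\mathbb Ea_j+1-q$. This proves the first claim. The second follows from (2) and $1-q\le\mu$. ∎

**Lemma C.4 (Self-Improvement).** *There is $K=K(c)$ such that, for large $d$, every admissible frame with $\min_ja_j\ge\kappa$ satisfies $m\le r/4+K\Delta$.*

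*Proof.* Let $\epsilon=1/576$. We first find $\eta=\eta(c)\in(0,1)$ such that, for large $d$,
$$\delta_j\le\eta\quad\Longrightarrow\quad r_j\le\epsilon.\tag{5}$$

Suppose $\delta_j\le\eta$, and put $y=\mathbb E_kg_{jk}\xi_k$. Since $|A^Tx_j|=|Px_j|\ge1-\eta$, equation (4) gives $|y|^2\ge1-3\eta$ for large $d$. We may also assume $\sigma^2\le1+\eta$. The function $k\mapsto\langle y,\xi_k\rangle$ is the orthogonal projection of $k\mapsto g_{jk}$ onto the linear functions of $\xi_k$. Hence
$$\mathbb E_k\big(g_{jk}-\langle y,\xi_k\rangle\big)^2\le\sigma^2-|y|^2\le4\eta .$$

As $\langle y,M_j\rangle=a_j$, we can write $y=a_jM_j+bw$ with $b\ge0$ and a unit vector $w\perp M_j$. Pairing with $f^{j,w}$ and using Lemma C.2 gives
$$a_j+b=\mathbb E_kf^{j,w}_k\langle y,\xi_k\rangle\le\sigma+10\sqrt\eta\le1+11\sqrt\eta .$$
Thus $2\kappa b\le(a_j+b)^2-|y|^2\le K_1\sqrt\eta$, and so $a_j^2=|y|^2-b^2\ge1-K_2\eta/\kappa^2$. Here $K_1$ and $K_2$ are absolute constants. Since $a_j>0$, inequality (2) gives $r_j\le K_2\eta/\kappa^2+2\mu$. Choosing $\eta$ small proves (5).

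By (5), the fraction of indices with $r_j>\epsilon$ is at most $\Delta/\eta^2$. Lemma C.3(a) now gives
$$m\le2\Delta+6\,\mathbb Er_j^{3/2}\le2\Delta+6\sqrt\epsilon\,r+6\cdot3^{3/2}\Delta/\eta^2 ,$$
and $6\sqrt\epsilon=1/4$. ∎

The next lemma carries the sharp constant. To discard the few vectors that have moved far, define
$$\chi_k=\max\Big\{0,\ 1-\mu^{-9/16}\big(\delta_k+\sqrt3\,r_k^{3/4}\big)\Big\},\qquad \Phi_{\boldsymbol X}(f)=\sqrt d\,\mathbb E\chi_kf_kx_k .$$
The map $\Phi$ is jointly continuous in $(\boldsymbol X,f)$, and $\Phi_{\boldsymbol M}(f)=\mathbb Ef_k\xi_k$.

**Lemma C.5 (Inner Products Lose at Most $c$).** *Let $\boldsymbol X$ be admissible with $r\le10\mu$. Then $\|1-\chi\|_4=o(1)$. If $f$ and $f'$ satisfy $\|\cdot\|_1\le1$ and $\|\cdot\|_2\le5$, then*
$$\langle\Phi_{\boldsymbol X}(f),\Phi_{\boldsymbol X}(f')\rangle\ge\langle\mathbb Ef_k\xi_k,\mathbb Ef'_k\xi_k\rangle-c-o(1).$$

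*Proof.* By Lemma C.3(b) and Jensen's inequality,
$$\mathbb E(1-\chi_k)\le\mu^{-9/16}\big(\Delta^{1/2}+\sqrt3\,r^{3/4}\big)=O(\mu^{1/16}).$$
Since $0\le\chi_k\le1$, the first claim follows.

Put $h=\chi f$ and $h'=\chi f'$. Lemma C.1(a) and Hölder's inequality give
$$|\mathbb E(f_k-h_k)\xi_k|\le3^{1/4}\|1-\chi\|_4\|f\|_2=o(1),$$
and likewise for $f'$. All of these mean vectors have length at most $5$. Moreover,
$$\langle\Phi_{\boldsymbol X}(f),\Phi_{\boldsymbol X}(f')\rangle=\langle\mathbb Eh_k\xi_k,\mathbb Eh'_k\xi_k\rangle+\sqrt d\,\mathbb Eh_jh'_ke_{jk}.$$
It remains to bound the last term. Write $e=c\mu S+(g-\sigma S)$. The first part contributes
$$c\,\mathbb Eh_jh'_kS_{jk}=c\mu\langle\mathbb Eh_k\xi_k,\mathbb Eh'_k\xi_k\rangle-\frac{c\sqrt d}{C}\,\mathbb Eh_kh'_k=O(\mu).$$

For the second part, put $\omega=|h|$ and $\omega'=|h'|$. Define
$$W=\mathbb E\,\omega_k(R^Tx_k)\xi_k^T=\mu\,\mathbb E\,\omega_k\xi_k\xi_k^T+\mathbb E\,\omega_kY_k\xi_k^T,$$
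and define $W'$ from $\omega'$ in the same way. Expanding the Frobenius inner product gives
$$\langle W,W'\rangle=\mathbb E\,\omega_j\omega'_kS_{jk}g_{jk}+\frac dC\,\mathbb E\,\omega_k\omega'_k=\mathbb E\,\omega_j\omega'_kS_{jk}g_{jk}+O(\mu^2).$$

On the support of $\chi$ we have $|Y_k|\le\mu^{9/16}$, by Lemma C.3(a). Hence
$$\frac{\operatorname{tr}W}{\sqrt d}=\mathbb E\,\omega_k\Big(1-\frac{|Y_k|^2}2\Big)=\|\omega\|_1-O(\mu^{9/8}).$$
Lemma C.1(c) and (d) give $\|W^\circ\|_F\le5\sqrt2\,\mu+5\mu^{9/16}$. The same estimates hold for $W'$. Therefore
$$\langle W,W'\rangle=\frac{\operatorname{tr}W\operatorname{tr}W'}d+\langle W^\circ,W'^\circ\rangle\ge\|\omega\|_1\|\omega'\|_1-O(\mu^{9/8}).$$
By (2), we conclude that
$$\big|\mathbb Eh_jh'_k(g_{jk}-\sigma S_{jk})\big|\le\mathbb E\,\omega_j\omega'_k(\sigma-S_{jk}g_{jk})\le c\mu+O(\mu^{9/8}).$$
Multiplying by $\sqrt d$ finishes the proof. ∎

**Lemma C.6 (No Row Escapes).** *Let $d$ be large. Let $\boldsymbol X(t)$, $0\le t\le t_0$, be a path of admissible frames with $\boldsymbol X(0)=\boldsymbol M$ and $r(t)\le10\mu$ throughout. Then $a_i(t)\ge\kappa$ for all $i$ and $t$.*

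*Proof.* Fix $i$. By path lifting for $SO(d)\to S^{d-1}$, we may apply a continuous family of rotations, starting at the identity, so that $x_i(t)=M_i$ for all $t$. This changes neither $g$ nor $\chi$.

Let $D$ be the closed unit ball of $M_i^\perp$, and let $\Pi$ be the orthogonal projection onto $M_i^\perp$. For $w\in D$, put $\Phi_t(w)=\Phi_{\boldsymbol X(t)}(f^{i,w})$. Since $f^{i,w}_i=0$, we have $\langle\Phi_t(w),M_i\rangle=\mathbb E_k\chi_kf^{i,w}_kg_{ik}$. Thus
$$|\langle\Phi_t(w),M_i\rangle|\le\sigma,\qquad \langle\Phi_t(0),M_i\rangle=a_i(t)+o(1).\tag{6}$$
Lemmas C.2 and C.5 give
$$\langle\Phi_t(w),\Phi_t(w')\rangle\ge1+\langle\hat w,\hat w'\rangle-c-o(1).\tag{7}$$

If $|w|=1$, then (7) gives $|\Phi_t(w)|^2\ge2-c-o(1)>\sigma^2$. Here we use $c<1$. Together with (6), this shows that $\Pi\Phi_t$ has no zero on $\partial D$, for any $t$.

At time $0$, the map $\Pi\Phi_0(w)=\hat w$ is the identity on $\partial D$. By homotopy invariance of the Brouwer degree, $\Pi\Phi_t$ has a zero $w\in D$ for each $t$. At this zero, $\Phi_t(w)=\lambda M_i$ with $|\lambda|\le\sigma$. Applying (7) with $w'=0$ gives
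$$\sigma\,|a_i(t)+o(1)|\ge1-c-o(1).$$
So $|a_i(t)|\ge\kappa$ for large $d$. Since $a_i$ is continuous and $a_i(0)=q>0$, the lemma follows. ∎

### C.3 Proof of the Theorem

Along the given path, $r$ is continuous and starts at $0$. Suppose it reaches $10\mu$, and consider the first such time. Lemma C.6 gives $\min_ja_j\ge\kappa$ at that time. Lemmas C.3 and C.4 then give
$$r\le m+3\mu\le\frac r4+3\mu+O(\mu^{5/4}).$$
This contradicts $r=10\mu$ for large $d$. Hence $r<10\mu$ and $\min_ja_j\ge\kappa$ along the whole path.

At the endpoint $x_k=\varepsilon_kM_{\pi(k)}$, we have $\tau=0$ and $\mathbb Eg_{jk}^2=\mathbb ES_{jk}^2=q$. Moreover, every $e_{jk}$ is an integer. Lemmas C.3 and C.4 therefore give
$$r\le\mathbb Ee_{jk}^2=2(q-\mathbb Ea_j)\le2m\le\frac r2+12Kr^{3/2}.$$
As $r<10\mu$, this forces $r=0$ for large $d$. The two frames have the same Gram matrix, so they differ by an orthogonal map. ∎

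### C.4 Proof of Corollary 3.3

An orthogonal map that permutes the lines of $\boldsymbol M$ is determined by the images of one basis. So the group $\Gamma$ of permutations induced by such maps has at most $(2C)^d$ elements. By Theorem 3.2, two permuted copies can be joined at level $1/\sqrt d+c/d$ only if they lie in the same coset of $\Gamma$.

Since $C!>(2C)^d$ for large $d$, we get $B_\mu\ge c/d$ for every fixed $c<1$ and large $d$. Theorem 3.1 gives permutability at level $1/(\sqrt d-1)$, and thus $B_\mu\le1/(d-\sqrt d)$. ∎

## D Proof of Theorem 4.1

### D.1 Lemmas

**Lemma D.1.** *If $d\ge3$ and $C\le2d-1$, the set of frames with $\nu\le0$ is path connected.*

*Proof.* Take such a frame, with first vector $x_1$. If some vector equals $-x_1$, then all remaining vectors already lie in $x_1^\perp$. Otherwise, flatten the others along $x_1$. All $a_j$ are nonpositive, so (1) shows that $\nu\le0$ is preserved. Repeat this inside $x_1^\perp$, and finish with a rotation. The vectors now occupy distinct vertices of the standard cross-polytope. Add dummy vectors until exactly one vertex $h$ is vacant.

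A vector at a vertex orthogonal to $h$ can slide to $h$ along a quarter circle while keeping $\nu\le0$. In this way the vacancy can be moved to any vertex. If $a,b,h$ are mutually orthogonal, the slides $a\to h$, $b\to a$, $h\to b$ exchange the vectors at $a$ and $b$. Since $d-1\ge2$, these exchanges generate all permutations of the vectors in $h^\perp$.

Finally, slide $a\to h$, exchange the vectors at $-h$ and $b$ using the new vacancy $a$, and slide back. This exchanges the vectors at $-h$ and $b$ and fixes all others. So all placements are connected. ∎

**Lemma D.2.** *Let $x_i^\pm$, $i\in[d]$, form a frame with $\nu\le s$, where $0\le s\le1/d$. Put $p_i=(x_i^++x_i^-)/2$. If $\max_i|p_i|^2=d^{-1/2}$, then $sd\ge1-8d^{-1/4}$.*

*Proof.* Put $\gamma=d^{-1/2}$, and assume $|p_1|^2=\gamma$. Let $b_i=(x_i^+-x_i^-)/2$. Then $b_i\perp p_i$ and $|b_i|^2=1-|p_i|^2$. For $i\neq j$, averaging the four inequalities $\langle x_i^\pm,x_j^\pm\rangle\le s$ in pairs gives
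$$|\langle b_i,b_j\rangle|\le s-\langle p_i,p_j\rangle,\qquad |\langle p_i,b_j\rangle|\le s-\langle p_i,p_j\rangle.\tag{8}$$

For $a\in\mathbb R^d$, put $u=\sum_j|a_j|p_j$. The first inequality in (8) gives
$$\Big|\sum_{j\ne k}a_ja_k\langle b_j,b_k\rangle\Big|\le s(d-1)|a|^2-|u|^2+\sum_ja_j^2|p_j|^2 .$$
With $\beta=1-2\gamma-s(d-1)$, it follows that
$$\beta|a|^2+|u|^2\le\Big|\sum_ja_jb_j\Big|^2\le2|a|^2.\tag{9}$$

We claim that $\beta\le4\sqrt{2\gamma}$, and we may assume $\beta>0$. By (9), the $b_j$ form a basis, so $p_1=\sum_ja_jb_j$ for some $a$. The second inequality in (8), together with $s\sqrt d\le\gamma$, gives
$$\gamma=\sum_{j\ne1}a_j\langle p_1,b_j\rangle\le s\sqrt d\,|a|-\langle p_1,u\rangle+|a_1|\gamma\le2\gamma|a|+\frac{\gamma+|u|^2}2 .$$
So $\gamma-|u|^2\le4\gamma|a|$. On the other hand, (9) gives $\beta|a|^2\le\gamma-|u|^2$ and $|a|\ge\sqrt{\gamma/2}$. The claim follows. Hence
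$$sd\ge1-2\gamma-4\sqrt{2\gamma}\ge1-8d^{-1/4}.\qquad∎$$

### D.2 Proof of the Theorem

**Case 1.** The simplex spans a proper subspace. Every permutation is induced by an orthogonal map of that subspace. This map extends to an element of the connected group $SO(d)$.

**Case 2.** Here $\nu=-1/d$, and Lemma D.1 gives permutability at level $0$. Conversely, vectors with $\nu<0$ are affinely independent. Indeed, an affine dependence would give a vector
$$z=\sum_{\lambda_j>0}\lambda_jx_j=\sum_{\lambda_j<0}|\lambda_j|x_j$$
with $|z|^2<0$. So the orientation of the simplex is constant along paths with $\nu<0$, and no transposition is reachable.

**Case 3.** The optimal codes are exactly the frames with $\nu\le0$. Apply Lemma D.1.

**Case 4.** For the upper bound, apply Lemma B.1 with $v=(1,\dots,1)/\sqrt d$ and $h^2=1/d$.

For the lower bound, we may assume $d\ge4$ and consider a level $s\le1/d$. Label the antipodal pairs as $x_i^\pm$, and take a path to a permutation that breaks one of these pairs. Along the path, $\max_i|p_i|^2$ moves from $0$ to $1/2$. So it takes the value $d^{-1/2}$, and Lemma D.2 applies. ∎

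## E Proof of Theorem 4.3

**Part 1.** Šidák's inequality [16] states that centered jointly Gaussian variables $Z_j$ satisfy
$$\mathbb P(|Z_j|\le a\ \text{for all } j)\ge\prod_j\mathbb P(|Z_j|\le a).$$
Let $G$ be a standard Gaussian vector in $\mathbb R^d$, and put $a^2=2\log(8C/d)$. Using $\mathbb P(|G_1|>a)\le e^{-a^2/2}$, we get
$$\mathbb P\Big(\max_j|\langle G,M_j\rangle|\le a\Big)\ge\Big(1-\frac d{8C}\Big)^C\ge e^{-d/4}.$$
The Chernoff bound gives $\mathbb P(|G|^2\le d/4)\le(e^{3/4}/4)^{d/2}<e^{-d/4}$. So some unit vector $v$ satisfies
$$\max_j\langle v,M_j\rangle^2\le h^2:=\frac{8\log(8C/d)}d .$$
If $h^2\le1/2$, Lemma B.1 gives $B_\nu\le4h^2$. Otherwise the bound follows from $B_\nu\le1$.

**Part 2.** Put $\lambda_0=\theta'/\theta=1-2\theta'/\pi$. Choose a unit vector $v$ orthogonal to $M_1$ and $M_2$. Move each other vector along its meridian towards the nearer of the poles $\pm v$, breaking ties arbitrarily. Do this by multiplying its distance from that pole by $\lambda$, where $\lambda$ decreases from $1$ to $\lambda_0$.

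Define a map $F_\lambda$ of the sphere that preserves meridians and sends a point at distance $\varphi\le\pi/2$ from its nearer pole to the point at distance $\min\{\varphi/\lambda,\pi/2\}$. It stretches meridians by at most $1/\lambda$. It also stretches parallels by at most $1/\lambda$, because $\sin(\lambda x)\ge\lambda\sin x$ on $[0,\pi/2]$. So $F_\lambda$ is $1/\lambda$-Lipschitz for the geodesic distance. It sends the moved frame back to $\boldsymbol M$. Hence all angles in the moved frame are at least $\lambda\theta\ge\theta'$.

At $\lambda=\lambda_0$, every moved vector is at distance at least $\theta'$ from the equator $v^\perp$. Take a great circle in the equator through $M_1$ and $M_2$, on which they have coordinates $0$ and $\varphi_0\in[\theta,\pi]$. Move them at constant speeds to $\varphi_0$ and $2\pi$. Their angle stays at least $\varphi_0$, and they have changed places. Now return the other vectors to their positions. ∎

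**Proof of Corollary 4.4.** We have $\lambda_0=\pi/(\pi+2\theta)\ge1/2$, because $\theta\le\pi/2$. Concavity of the sine gives $1-\cos\theta'\ge\lambda_0^2(1-\cos\theta)$. Thus
$$\frac{B_\nu}{1-\nu}\le1-\lambda_0^2\le\min\Big\{\frac34,\ \frac{4\theta}\pi\Big\}.$$
If $(\log C)/d\to\infty$, the volume bound $C\le(1+1/\sin(\theta/2))^d$ forces $\theta\to0$. If $(\log C)/d\to0$, random sign vectors and Hoeffding's inequality show that the optimal code has $\nu\le2\sqrt{(\log C)/d}\to0$. Part 1 then gives $B_\nu/(1-\nu)\to0$. ∎
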